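# Gaussian Process Priors for Curved Dirichlet Boundaries: Among Smooth Bounded Domains, the Method of Images Works Exactly on Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process priors of Ehrenpreis–Palamodov type are assembled from solutions of a PDE on the whole space. At flat walls their completeness follows from the method of images, which continues each solution of the boundary value problem to the whole space. We determine all bounded connected domains with smooth boundary in $\mathbb R^n$, $n\ge2$, on which such a continuation exists for the Dirichlet condition. Every smooth Dirichlet solution of the wave equation, defined for all times, is the restriction of a free wave if and only if the domain is an ellipsoid. The same holds for heat flows that are smooth up to time zero, and for harmonic functions on a finite cylinder over the domain. Equivalently, ellipsoids are the only such domains whose Dirichlet eigenfunctions continue to $\mathbb R^n$ with local bounds that are subexponential in the frequency. For a class of algebraic domains, no bound is needed if the continuations are Herglotz waves.

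## 1 Introduction

Ehrenpreis–Palamodov Gaussian processes (EPGPs) [2] are priors whose samples solve a linear PDE with constant coefficients. The samples are combinations of exponentials, so they are *free solutions*: they solve the equation on the whole space.

Huang, Härkönen, Lange-Hegermann and Raiță [1] select combinations that also satisfy boundary conditions (B-EPGP). They prove completeness for the heat and wave equations on halfspaces and boxes. Their proofs rest on one fact: every solution of the boundary value problem is the restriction of a free solution, obtained by reflection. On curved boundaries, such as their circular drum and circular sector, they impose the boundary condition approximately, through data.

This raises the question of which curved domains share that fact. A curved wall has no reflection preserving the equation, so we ask only that the free solution exist, by whatever mechanism. We answer the question for the Dirichlet condition on all smooth bounded domains. No convexity, symmetry or algebraicity is assumed.

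The contributions are the following.

1. We prove that all smooth Dirichlet solutions of the wave, heat or Laplace equation, on the time intervals specified in Section 2, extend to free solutions **if and only if the domain is an ellipsoid** (Theorem 3.3).
2. On ellipsoids, we represent every smooth Dirichlet wave as a superposition of plane waves with real frequencies (Theorem 3.1).
3. For a class of algebraic domains, we show that Herglotz waves satisfying the boundary condition span a dense subspace only on ellipsoids. This needs no quantitative hypothesis (Theorem 3.5).
4. On any other smooth bounded domain, we show that a spectral Gaussian wave prior with subexponentially decaying variances almost surely produces no free solution (Corollary 3.7).

The main work is the "only if" part of the first item. All proofs are in the appendices.

## 2 Free Solutions and Dirichlet Solutions

Throughout, $n\ge2$ and $\Omega\subset\mathbb R^n$ is a bounded connected open set with $C^\infty$ boundary. We consider three operators $A$, each with its own interval $I$ for the variable $t$.

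| Equation | $A$ | $I$ |
|---|---|---|
| wave | $\square=\partial_t^2-\Delta$ | $\mathbb R$ |
| heat | $\partial_t-\Delta$ | $[0,\infty)$ |
| Laplace | $\partial_t^2+\Delta$ | $(-1,1)$ |

The Dirichlet solutions and the free solutions form the Fréchet spaces

$$
\mathcal S_A(\Omega)=\{u\in C^\infty(\overline\Omega\times I): Au=0,\ u|_{\partial\Omega\times I}=0\},\qquad
\mathcal F_A=\{U\in C^\infty(\mathbb R^n\times I):AU=0\}.
$$

Fix a real orthonormal basis $(\varphi_j)$ of Dirichlet eigenfunctions, with $-\Delta\varphi_j=k_j^2\varphi_j$, $0<k_1\le k_2\le\cdots$ and $\varphi_1>0$. Recall that $k_j\asymp j^{1/n}$ and that each norm $\|\varphi_j\|_{C^m(\overline\Omega)}$ grows at most polynomially in $k_j$.

A *Herglotz wave* of frequency $k>0$ is a function

$$
x\mapsto\int_{S^{n-1}}e^{ik\,x\cdot\omega}g(\omega)\,d\omega,\qquad g\in L^2(S^{n-1}).
$$

It solves the Helmholtz equation $(\Delta+k^2)\varphi=0$ on $\mathbb R^n$. It is the continuous analogue of an EPGP sum with real spatial frequencies.

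## 3 Free Solutions for Curved Boundaries

### 3.1 Bases satisfying the boundary condition on ellipsoids

**Theorem 3.1.** *Let $\Omega$ be an ellipsoid. Every Dirichlet eigenfunction $\varphi$ with eigenvalue $k^2$ is the restriction of a Herglotz wave of frequency $k$ whose density is smooth and satisfies*

$$
\|g\|_{L^1(S^{n-1})}\le C_\Omega\,k^{n/2}\|\varphi\|_{L^2(\Omega)}.
$$

*Every $u\in\mathcal S_\square(\Omega)$ has the form $\int e^{i(x\cdot\xi+t\tau)}d\mu(\xi,\tau)$, where $\mu$ is a complex measure on the real cone $\tau^2=|\xi|^2$ with finite absolute moments of all orders.*

The proof is in Appendices A and B. It expresses the densities through eigenfunctions, so it does not give an elementary closed form.

**Example 3.2 (Drums and sectors).** On the disc these waves are the modes $J_m(kr)e^{im\theta}$. If an ellipsoid is invariant under a finite reflection group, the Dirichlet eigenfunctions of its intersection with a chamber extend to the ellipsoid by odd reflection. They are therefore Herglotz waves too. This covers the Dirichlet quarter disc of [1], and also quarter ellipses.

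### 3.2 General smooth boundaries

**Theorem 3.3 (Main theorem).** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary. Let $(A,I)$ be any one of the three pairs in Section 2. The following are equivalent.*

*(i) $\Omega$ is an ellipsoid.*

*(ii) Every $u\in\mathcal S_A(\Omega)$ is the restriction of some $U\in\mathcal F_A$.*

*(iii) Every $\varphi_j$ extends to a solution of $(\Delta+k_j^2)\varphi_j=0$ on $\mathbb R^n$, and for all $R,\varepsilon>0$ there is a constant $C$ such that*

$$
\sup_{|x|\le R}|\varphi_j(x)|\le Ce^{\varepsilon k_j}\qquad\text{for all }j. \tag{1}
$$

Appendix B proves (i)⇒(ii)⇒(iii), and Appendix C proves (iii)⇒(i).

In the last implication, the boundary continues to a complex hypersurface $Z\subset\mathbb C^n$ on which all eigenfunctions vanish. Consider the complexification of a real line through $\Omega$. It cannot meet $Z$ at a nonreal point, because a pole of the Poisson kernel would have nothing to cancel it there. It cannot meet $Z$ at a real exterior point, because that would force an impossible recurrence of billiard trajectories in $\Omega$. So the line meets $Z$ exactly twice, and $Z$ is a quadric.

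**Remark 3.4.** Extension of all solutions is a stronger requirement than density of the extendable ones. A countable sum of extendable modes need not converge outside $\Omega$, and (1) controls this convergence. The next result needs no such bound.

### 3.3 Algebraic boundaries

**Theorem 3.5.** *Suppose in addition that $\Omega=\{P<0\}$, where $P$ is a real polynomial that is irreducible over $\mathbb C$, has $\nabla P\ne0$ at its real zeros, and satisfies $P(x)\ge c|x|^2$ for some $c>0$ and all large $x\in\mathbb R^n$. Then the Herglotz waves of all frequencies that vanish on $\partial\Omega$ span a dense subspace of $L^2(\Omega)$ if and only if $\Omega$ is an ellipsoid.*

**Example 3.6 (Quartic drum).** On $\{x^4+y^4<1\}$, some Dirichlet eigenfunction is orthogonal to every Herglotz wave that vanishes on the boundary. No model spanned by such waves can approximate that mode.

### 3.4 Consequences for priors

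Let $\sigma_j>0$ decay faster than every power of $k_j$, and let $\alpha_j,\beta_j$ be independent standard normal variables. The series

$$
u(x,t)=\sum_j\sigma_j(\alpha_j\cos k_jt+\beta_j\sin k_jt)\varphi_j(x) \tag{2}
$$

defines a Gaussian prior whose support is the space of all real smooth Dirichlet waves.

**Corollary 3.7.** *If $\Omega$ is an ellipsoid, the samples of (2) are almost surely superpositions of plane waves with real frequencies. If $\Omega$ is not an ellipsoid and $\log\sigma_j=o(k_j)$, then almost surely the sample is not the restriction of any element of $\mathcal F_\square$.*

For instance, $\sigma_j=e^{-\sqrt{k_j}}$ is allowed. Theorem 3.5 and Corollary 3.7 are proved in Appendix D.

## 4 Related Approaches to Continuation Across Boundaries

For polytopes, Rowlett et al. [3] characterize the domains with a complete set of trigonometric Dirichlet eigenfunctions as the alcoves. Chesnel et al. [4] collect domains on which eigenfunctions extend. Theorem 3.3 gives a classification for smooth boundaries, with arbitrary free solutions in place of finite exponential sums.

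The closest positive result is due to Gardiner and Render [5]. Answering a question of Khavinson, they showed that a harmonic function vanishing on the side of a finite circular cylinder continues to the whole slab. This is statement (ii) for the Laplace equation on a ball. Theorem 3.3 identifies all smooth bounded cross-sections for which their theorem holds.

In scattering theory, Herglotz waves vanishing on $\partial\Omega$ are the incident waves that a sound-soft obstacle does not scatter. The strong form of inside–outside duality asks that they account for all Dirichlet eigenfunctions. Eckmann and Pillet [6] record that it holds for discs and ellipses, and give domains where it fails. Theorem 3.5 shows that it characterizes ellipsoids within the stated algebraic class.

The Khavinson–Shapiro conjecture [7] proposes another characterization of ellipsoids, through Laplace's equation with polynomial or entire boundary data. Render [8] proved it for an algebraic class resembling that of Theorem 3.5. We neither use nor settle that conjecture.

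Several ideas in our proofs have earlier sources. The operator in Appendix A is a version of the classical integral equations for Mathieu and ellipsoidal wave functions [9]. Exchanging equation and domain by the Fourier transform appears in [10]. Complexifying the Poisson kernel of an eigenfunction expansion goes back to Boutet de Monvel [11]. Agranovsky and Quinto [12] studied sets on which free waves vanish through cancellation of singularities at mirror points.

## 5 Summary

For the Dirichlet condition on smooth bounded domains, the extension property behind the completeness proofs of B-EPGP holds exactly on ellipsoids. There, real frequencies suffice. We have not classified domains with corners or treated the Neumann condition. Whether the bound (1) can be dropped for every smooth domain also remains open.

## References

[1] J. Huang, M. Härkönen, M. Lange-Hegermann, B. Raiță. Gaussian process priors for boundary value problems of linear partial differential equations. arXiv:2411.16663.

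[2] M. Härkönen, M. Lange-Hegermann, B. Raiță. Gaussian process priors for systems of linear partial differential equations with constant coefficients. *ICML*, 2023.

[3] J. Rowlett, M. Blom, H. Nordell, O. Thim, J. Vahnberg. Crystallographic groups, strictly tessellating polytopes, and analytic eigenfunctions. arXiv:2012.03288.

[4] L. Chesnel, H. Haddar, H. Li, J. Xiao. Examples of non-scattering inhomogeneities. arXiv:2406.17527.

[5] S. J. Gardiner, H. Render. Harmonic functions which vanish on a cylindrical surface. *J. Math. Anal. Appl.* 433, 2016.

[6] J.-P. Eckmann, C.-A. Pillet. Spectral duality for planar billiards. *Comm. Math. Phys.* 170, 1995.

[7] D. Khavinson, H. S. Shapiro. Dirichlet's problem when the data is an entire function. *Bull. London Math. Soc.* 24, 1992.

[8] H. Render. Real Bargmann spaces, Fischer decompositions, and sets of uniqueness for polyharmonic functions. *Duke Math. J.* 142, 2008.

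[9] F. M. Arscott. *Periodic Differential Equations*. Pergamon, 1964.

[10] V. P. Burskii, A. S. Zhedanov. On Dirichlet, Poncelet and Abel problems. *Commun. Pure Appl. Anal.* 12, 2013.

[11] L. Boutet de Monvel. Convergence dans le domaine complexe des séries de fonctions propres. *C. R. Acad. Sci. Paris* 287, 1978.

[12] M. Agranovsky, E. T. Quinto. Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.* 139, 1996.

[13] L. Hörmander. *The Analysis of Linear Partial Differential Operators I–IV*. Springer, 1983–1985.

[14] J. Siciak. Holomorphic continuation of harmonic functions. *Ann. Polon. Math.* 29, 1974.

[15] M. Sato, T. Kawai, M. Kashiwara. Microfunctions and pseudo-differential equations. *Lecture Notes in Math.* 287, 1973.

[16] P. Schapira. Propagation at the boundary and reflection of analytic singularities of solutions of linear partial differential equations I. *Publ. RIMS* 12 Suppl., 1977.

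[17] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. 3rd ed., North-Holland, 1990.

[18] M. Brelot, G. Choquet. Polynômes harmoniques et polyharmoniques. *Second colloque sur les équations aux dérivées partielles*, Brussels, 1954.

[19] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

## Appendix A. Calculation of the basis on ellipsoids

We prove the first assertion of Theorem 3.1. After a translation, $\Omega=\{P<0\}$ with $P(x)=|Mx|^2-1$ and $M$ symmetric positive definite. Let $E_k$ be the complex Dirichlet eigenspace with eigenvalue $k^2$, and let $\nu$ be the outer normal. For $\psi\in E_k$ put

$$
K\psi(x)=\int_{\partial\Omega}e^{ik\,x\cdot My}\,\partial_\nu\psi(y)\,dS(y),\qquad
v(x)=k^2\int_\Omega e^{ik\,Mx\cdot y}\psi(y)\,dy .
$$

The map $y\mapsto My$ sends $\partial\Omega$ diffeomorphically onto $S^{n-1}$. Hence $K\psi$ is a Herglotz wave with a smooth density $g$, and $\|g\|_{L^1}=\int_{\partial\Omega}|\partial_\nu\psi|$.

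Green's formula in $y$ gives $K\psi=Pv$. So $K\psi$ vanishes on $\partial\Omega$, and $\varphi=K\psi|_\Omega$ lies in $E_k$. We bound $\psi$ in terms of $\varphi$. The norms of $v$ are taken in $L^2(\mathbb R^n)$, and those of $\psi,\varphi$ in $L^2(\Omega)$.

The extension of $\psi$ by zero lies in $H^1(\mathbb R^n)$, and $\|\nabla\psi\|=k\|\psi\|$. Also $|My|\le1$ on $\Omega$. Plancherel's theorem therefore gives

$$
\|v\|=c\,k^{2-n/2}\|\psi\|,\qquad \int_{\mathbb R^n}P|v|^2=0,\qquad \|\nabla v\|\le k\|v\|.
$$

By the second relation,

$$
\int_{\mathbb R^n}|P||v|^2=2\int_\Omega|P||v|^2\le2\|\varphi\|\|v\|. \tag{3}
$$

For $\delta\le\frac12$, the trace inequality on the level sets of $P$ and the coarea formula give

$$
\int_{|P|<\delta}|v|^2\le C\delta\|v\|(\|v\|+\|\nabla v\|)\le C'\delta k\|v\|^2 .
$$

Choose $\delta=c_0/k$, with $c_0$ so small that $\delta\le\frac12$ and the right side is at most $\frac12\|v\|^2$. Then (3) yields $\frac\delta2\|v\|^2\le2\|\varphi\|\|v\|$. Thus

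$$
\|\psi\|\le Ck^{n/2-1}\|\varphi\|.
$$

In particular $\psi\mapsto\varphi$ is injective on the finite-dimensional space $E_k$, hence bijective. Finally, Rellich's identity

$$
\int_{\partial\Omega}(y\cdot\nu)|\partial_\nu\psi|^2\,dS=2k^2\|\psi\|^2
$$

gives $\|g\|_{L^1}\le Ck\|\psi\|\le C'k^{n/2}\|\varphi\|$. ∎

## Appendix B. Extension of solutions and of eigenfunctions

**Proof of (i)⇒(ii).** Let $u\in\mathcal S_A(\Omega)$ and $c_j(t)=\int_\Omega u(\cdot,t)\varphi_j$. Each function $\Delta^m\partial_t^lu$ is, up to sign, a $t$-derivative of $u$, so it vanishes on $\partial\Omega\times I$. Green's formula gives

$$
c_j^{(l)}(t)=(-k_j^2)^{-m}\int_\Omega(\Delta^m\partial_t^lu)\,\varphi_j .
$$

Hence each derivative of $c_j$ decays faster than every power of $k_j$, locally uniformly on $I$. It follows that $u=\sum_jc_j(t)\varphi_j(x)$ in $\mathcal S_A(\Omega)$, and each term solves the equation. So far $\Omega$ is arbitrary.

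On an ellipsoid, Appendix A extends $\varphi_j$ to $\mathbb R^n$ with $|\partial^\alpha\varphi_j|\le Ck_j^{n/2+|\alpha|}$. The series then converges in $\mathcal F_A$.

For the wave equation, $c_j=a_j^+e^{ik_jt}+a_j^-e^{-ik_jt}$ with rapidly decreasing $a_j^\pm$. Summing the Herglotz densities with these coefficients gives the measure $\mu$ of Theorem 3.1. ∎

**Proof of (ii)⇒(iii).** A free solution that vanishes on $\Omega\times I$ is zero. For the heat and Laplace equations this follows from analyticity in $x$ at interior times. For the wave equation it follows from Holmgren's theorem [13, Theorem 8.6.8], since every characteristic hyperplane meets $B\times\mathbb R$ for any ball $B\subset\Omega$.

Thus the extension $Eu$ is unique. The linear map $E:\mathcal S_A(\Omega)\to\mathcal F_A$ has closed graph, so it is continuous.

Take $u=\varphi_j(x)e^{\lambda_jt}$, where $\lambda_j=ik_j$, $-k_j^2$ or $k_j$ for the wave, heat or Laplace equation respectively. Uniqueness gives $(\partial_t-\lambda_j)Eu=0$. So $Eu$ equals $e^{\lambda_jt}$ times a solution of the Helmholtz equation on $\mathbb R^n$ that extends $\varphi_j$. We use the same name for this extension.

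By continuity of $E$, for each $R$ and each $t_0\in I$ there are $C,N$ and a compact set $I'\subset I$ such that, for all $j$,

$$
|e^{\lambda_jt_0}|\sup_{|x|\le R}|\varphi_j|\le Ck_j^N\max_{t\in I'}|e^{\lambda_jt}|.
$$

For the wave and heat equations, $t_0=0$ gives a polynomial bound. For the Laplace equation, $t_0=1-\varepsilon$ gives the bound $Ck_j^Ne^{\varepsilon k_j}$ for each $\varepsilon\in(0,1)$. Both imply (1). ∎

## Appendix C. Proof that the domain is an ellipsoid

### C.1 Results used

We write $\zeta\cdot\zeta=\sum\zeta_i^2$, without conjugation. The *Lie norm* on $\mathbb C^{n+1}$ is

$$
L(\zeta)=\Big(|\zeta|^2+\sqrt{|\zeta|^4-|\zeta\cdot\zeta|^2}\Big)^{1/2}.
$$

For real orthonormal vectors $e,e'$ it satisfies $L(\alpha e+\beta e')=\max|\alpha\pm i\beta|$.

**(F1)** [14] A harmonic function $h$ on a real ball $B(c,r)\subset\mathbb R^{n+1}$ extends holomorphically to $\{L(\zeta-c)<r\}$. For $\theta<1$, the extension is bounded on $\{L(\zeta-c)\le\theta r\}$ by $C_\theta\sup_{B(c,r)}|h|$.

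Let $W$ be a hyperfunction solution of $\square W=0$ on $\mathbb R^{n+1}$. A *ray* is a line $t\mapsto(b+t\omega,t)$ with $|\omega|=1$.

**(F2)** [15] If the covector $(\omega,-1)$ belongs to the analytic wave front set of $W$ at one point of a ray, it does so at every point. We then call the ray *singular*.

**(F3)** [16] Let $\Sigma\subset\mathbb R^n$ be a piece of real analytic hypersurface with $W|_{\Sigma\times\mathbb R}=0$. A ray that meets $\Sigma\times\mathbb R$ transversally is singular if and only if its specular reflection at that point is singular.

Hyperfunctions are needed only because (1) allows more than polynomial growth. For the wave and heat equations, Appendix B gives polynomial bounds, and the distributional versions [13, Theorems 26.1.1 and 24.2.1] suffice.

**(F4)** (Hartogs; see [17, §2.6].) Let $V\subset\mathbb C^n$ be a ball, and let $Q$ be holomorphic on $V\times\mathbb C$ with no zeros on $V\times\{0\}$. Let $r(\omega)\in(0,\infty]$ be the least modulus of a zero of $Q(\omega,\cdot)$. Then $-\log r$ is plurisubharmonic or identically $-\infty$.

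### C.2 The complexified boundary and the Poisson kernel

Assume (iii) from now on. The extensions $\varphi_j$ are real on $\mathbb R^n$, by analyticity. Apply (F1) to the harmonic functions $\varphi_j(x)e^{-k_j\tau}$. It shows that each $\varphi_j$ is entire on $\mathbb C^n$ and that

$$
|\varphi_j(x+iy)|\le C_\theta\,e^{k_jr}\sup_{B(x,r)}|\varphi_j|\qquad\text{for }|y|\le\theta r. \tag{4}
$$

By Hopf's lemma, $\nabla\varphi_1\neq0$ on $\partial\Omega$. So $\partial\Omega$ is real analytic, and it is the full real zero set of $\varphi_1$ in a neighbourhood of $\overline\Omega$.

Let $Z$ be the union of those irreducible components of $\{\varphi_1=0\}\subset\mathbb C^n$ that meet $\partial\Omega$. It is a closed complex hypersurface, invariant under conjugation, and it coincides with $\{\varphi_1=0\}$ near $\partial\Omega$. Near a boundary point, each $\varphi_j$ is divisible by $\varphi_1$. By the identity theorem, **every $\varphi_j$ vanishes on $Z$.**

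For $a\in\Omega$ define

$$
H_a(z,\tau)=\sum_je^{-k_j\tau}\varphi_j(a)\varphi_j(z)
\qquad\text{on}\qquad
\mathcal T=\{(z,\tau)\in\mathbb C^{n+1}:\operatorname{Re}\tau>|\operatorname{Im}z|\}.
$$

By (1) and (4), the series converges locally uniformly on the convex set $\mathcal T$. Thus $H_a$ is holomorphic, solves $(\partial_\tau^2+\Delta_z)H_a=0$, and vanishes whenever $z\in Z$.

### C.3 Nonreal points

**Lemma C.1.** *If $a\in\Omega$, $\omega\in S^{n-1}$ and $a+\lambda\omega\in Z$, then $\lambda$ is real.*

*Proof.* The Poisson kernel of the upper halfspace is

$$
\Pi_a(z,\tau)=c_n\tau\big(\tau^2+(z-a)\cdot(z-a)\big)^{-(n+1)/2}.
$$

It is holomorphic on $\mathcal T$. Indeed, suppose that $(z-a,\tau)=X+iY$ has square zero. Then the real vectors $X,Y$ are orthogonal and of equal length. Hence $X_{n+1}^2+Y_{n+1}^2\le|Y|^2$, which says $(\operatorname{Re}\tau)^2\le|\operatorname{Im}z|^2$.

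Both $H_a(\cdot,\tau)$ and $\Pi_a(\cdot,\tau)$ tend to $\delta_a$ in $\mathcal D'(\Omega)$ as $\tau\downarrow0$. So $G=H_a-\Pi_a$ is harmonic on $\mathbb R^n\times(0,\infty)$, with boundary value zero on $\Omega$. Since $\partial_\tau^2G=-\Delta G$, its odd extension is $C^2$ in $\tau$ with values in $\mathcal D'(\Omega)$. By Weyl's lemma, $G$ extends harmonically across $\Omega\times\{0\}$.

Suppose that $z=a+\lambda\omega\in Z$ with $\lambda\notin\mathbb R$. Replacing $\omega$ by $-\omega$ if necessary, assume $\operatorname{Im}\lambda>0$. Put $\tau_0=-i\lambda$ and choose $r\ge|\lambda|^2/\operatorname{Im}\lambda$.

The closed real ball with centre $(a,r)$ and radius $r$ meets $\{\tau\le0\}$ only at $(a,0)$. Hence $G$ is harmonic on a slightly larger concentric ball. By (F1) it has a holomorphic extension $\widetilde G$ to the corresponding Lie ball $\mathcal B$. The choice of $r$ gives

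$$
L\big((z,\tau_0)-(a,r)\big)=\max\{r,\,|2\lambda-ir|\}=r,
$$

so $(z,\tau_0)\in\mathcal B$.

The set $\mathcal B\cap\mathcal T$ is convex and contains a real open set. Therefore $\widetilde G=H_a-\Pi_a$ on it. Since $\operatorname{Re}\tau_0=|\operatorname{Im}z|$, it contains $(z,\tau_0+\varepsilon)$ for small $\varepsilon>0$. At these points $H_a=0$, so

$$
|\widetilde G(z,\tau_0+\varepsilon)|
=c_n|\tau_0+\varepsilon|\,|2\varepsilon\tau_0+\varepsilon^2|^{-(n+1)/2}\longrightarrow\infty
\qquad(\varepsilon\downarrow0).
$$

This contradicts the continuity of $\widetilde G$ at $(z,\tau_0)$. ∎

**Lemma C.2.** *$\Omega$ is convex, and all principal curvatures of $\partial\Omega$ are positive.*

*Proof.* Let $p\in\partial\Omega$, with outer normal $\nu$ and a unit tangent vector $\eta$. The function $s\mapsto\varphi_1(p+s\eta)$ is not identically zero. Otherwise $\partial\Omega$ would meet the line $p+\mathbb R\eta$ in an open and closed subset, and would be unbounded.

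Write $\varphi_1(p+s\eta)=cs^m+O(s^{m+1})$, with $c\ne0$ and $m\ge2$. As $\varepsilon\downarrow0$,

$$
\varepsilon^{-1}\varphi_1\big(p-\varepsilon\nu+\varepsilon^{1/m}w\eta\big)\longrightarrow|\nabla\varphi_1(p)|+cw^m
$$

locally uniformly in $w\in\mathbb C$. For small $\varepsilon$, the point $p-\varepsilon\nu$ lies in $\Omega$, and the zeros of the left side in any fixed disc correspond to points of $Z$. These zeros are real by Lemma C.1. By Hurwitz's theorem, all zeros of the limit are real. This forces $m=2$ and $c<0$.

Thus the second fundamental form is positive definite everywhere. The connected set $\overline\Omega$ is locally convex, hence convex. ∎

We record two consequences for billiards in $\Omega$. Let a chord of length $l$ make angles $\theta,\theta'$ with the tangent hyperplanes at its ends. Then, uniformly over all chords,

$$
l\asymp\sin\theta\asymp\sin\theta',\qquad |\sin\theta-\sin\theta'|\le Cl^2 . \tag{5}
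$$

The first relation follows by comparison with inner and outer tangent balls. The second is the trapezoidal rule for the derivative, along the chord, of a defining function with unit gradient on $\partial\Omega$.

First, consecutive chords of a billiard trajectory have comparable lengths. Second, reflections cannot accumulate in finite time. If they did, the successive sines $s_i$ would be summable, while $s_{i+1}\ge s_i(1-C's_i)$ would then keep them bounded away from zero.

### C.4 Real points

**Lemma C.3.** *$Z\cap\mathbb R^n=\partial\Omega$.*

*Proof.* The set $Y=(Z\cap\mathbb R^n)\setminus\partial\Omega$ is closed and disjoint from $\overline\Omega$. Suppose it is nonempty. Choose $x_0\in Y$ and $p\in\partial\Omega$ at minimal distance $\delta>0$. Then $\nu=(x_0-p)/\delta$ is the outer normal at $p$.

*Step 1: near $x_0$, $Y$ is an analytic hypersurface, with normal $\nu$ at $x_0$.*

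Let $g$ be the reduced Weierstrass polynomial of $Z$ at $x_0$, in suitable real linear coordinates. It divides $\varphi_1$. It is real on $\mathbb R^n$, because it is unique and $Z$ is invariant under conjugation.

Near $x_0$, the function $g$ has no zeros in the open ball $B(p,\delta)$. After a change of sign, it is positive there. Its lowest homogeneous Taylor term $g_0(\xi)$ at $x_0$ is therefore nonnegative on the halfspace $\xi\cdot\nu<0$.

If $\deg g_0$ is even, then $g_0\ge0$ everywhere, and we put $g_1=g_0$. If $\deg g_0$ is odd, then $g_0=-(\xi\cdot\nu)g_1$ with $g_1\ge0$. In both cases $g_1$ divides the lowest Taylor term $h$ of $\varphi_1$ at $x_0$, which is a harmonic polynomial.

We now use an argument of Brelot and Choquet [18]. Write $h=g_1q$. If $g_1$ were not constant, then $\deg q<\deg h$, and

$$
0=\int_{S^{n-1}}hq=\int_{S^{n-1}}g_1q^2>0 .
$$

So $g_1$ is constant. Since $\deg g_0\ge1$, the polynomial $g_0$ is a nonzero multiple of $\xi\cdot\nu$. This proves Step 1.

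*Step 2: a free wave vanishing on both hypersurfaces.*

For $a\in\Omega$, the functions $H_a(z,\pm it)$ are holomorphic in the tubes $\mp\operatorname{Im}t>|\operatorname{Im}z|$. Let $W_a$ be half the sum of their boundary values. It is a hyperfunction solution of $\square W_a=0$ on $\mathbb R^{n+1}$.

Let $\Sigma\subset Z\cap\mathbb R^n$ be an analytic hypersurface. The time direction is tangent to $\Sigma\times\mathbb R$. So the restriction of $W_a$ to $\Sigma\times\mathbb R$ is obtained by restricting the two holomorphic functions to its complexification, and is zero. Hence (F3) applies at $\partial\Omega$ and at $Y$ near $x_0$.

Over compact subsets of $\Omega$, apply (4) with $r=\frac12\operatorname{Re}\tau$. This bounds $H_a$ by a power of $1/\operatorname{Re}\tau$ when $|\operatorname{Im}z|\le\frac14\operatorname{Re}\tau$ and $\operatorname{Re}\tau$ is small. Thus on $\Omega\times\mathbb R$ the boundary values exist as distributions, and

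$$
W_a(x,t)=\sum_j\cos(k_jt)\varphi_j(a)\varphi_j(x).
$$

By finite propagation speed, this equals the free kernel $\cos(t\sqrt{-\Delta})\delta_a$ on $\Omega$ for $|t|<\operatorname{dist}(a,\partial\Omega)$. We obtain two facts.

(a) Every ray through $(a,0)$ is singular for $W_a$.

(b) For small $t>0$, a point $(x,t)$ on a singular ray with $x\in\Omega$ satisfies $|x-a|\le t$.

*Step 3: rays reflected at $x_0$ force a billiard recurrence.*

The directions in which rays from $\Omega$ arrive at $x_0$ form the set

$$
D=\{\omega\in S^{n-1}:x_0-s\omega\in\Omega\text{ for some }s>0\}.
$$

It is the intersection of the sphere with an open convex cone. It contains $\nu$ and lies in $\{\omega\cdot\nu>0\}$.

Put $\omega^*=2(\omega\cdot\nu)\nu-\omega$. A ray that arrives at $x_0$ with velocity $\omega$ is reflected by $Y$ with velocity $-\omega^*$. The set

$$
J=\{\omega\in D:\omega^*\in D\}
$$

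is again the intersection of the sphere with an open convex cone. It is connected, invariant under $*$, and contains $\nu$.

For $\omega\in D$, let $a(\omega)$ be the midpoint of the chord $\Omega\cap(x_0-\mathbb R\omega)$, and let $\rho(\omega)=|x_0-a(\omega)|\ge\delta$. Both depend continuously on $\omega$.

Fix $\omega\in J$ and consider $W_{a(\omega)}$. By (a), the ray that leaves $a(\omega)$ at time $0$ with velocity $\omega$ is singular. It reaches $x_0$ at time $\rho(\omega)$, transversally to $Y$. By (F3), the reflected ray is singular. At time

$$
T(\omega)=\rho(\omega)+\rho(\omega^*)\ge2\delta \tag{6}
$$

the reflected ray is at $a(\omega^*)\in\Omega$, with velocity $-\omega^*$.

Let $\gamma_\omega:[0,T(\omega)]\to\overline\Omega$ be the billiard trajectory in $\Omega$ with this final position and velocity. It has finitely many reflections, all transversal. Apply (F2) and (F3) backwards in time. Every segment of $\gamma_\omega$ then lies on a singular ray. By (b),

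$$
\gamma_\omega(0)=a(\omega)\in\Omega\qquad\text{for every }\omega\in J. \tag{7}
$$

*Step 4: the recurrence is impossible.*

Count the reflection times of $\gamma_\omega$ backwards from its end. They depend continuously on $\omega$. By (7), none of them ever coincides with an endpoint of $[0,T(\omega)]$. So the number of reflections is locally constant. Since $J$ is connected, it equals a fixed integer $m$.

The set $J$ has a boundary point $\omega_0$ in the sphere. At least one of $\omega_0,\omega_0^*$ lies outside $D$. Since $J$ is invariant under $*$, we may assume $\omega_0^*\notin D$.

Let $\omega\to\omega_0$ within $J$. The line $x_0-\mathbb R\omega^*$ tends to a line that misses $\Omega$. By strict convexity, the length of its chord tends to zero. The trajectory $\gamma_\omega$ lies on this chord and the $m$ preceding ones. By (5), all their lengths tend to zero. Hence $T(\omega)\to0$, which contradicts (6). ∎

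### C.5 The hypersurface is a quadric

Translate so that $0\in\Omega$. Let $f$ be an entire function that vanishes exactly on $Z$, to first order at its regular points. It exists because the second Cousin problem is solvable on $\mathbb C^n$.

By Lemmas C.1–C.3, for each real $\omega\neq0$ the function $s\mapsto f(s\omega)$ has exactly two complex zeros $s_\pm(\omega)$. They correspond to the transversal intersections of the line with $\partial\Omega$, so they are simple.

By the implicit function theorem, $s_\pm$ extend holomorphically to a small ball $V\subset\mathbb C^n$ about $e_n$. There they are bounded, distinct and nonzero. The function

$$
Q(\omega,s)=\frac{f(s\omega)}{(s-s_+(\omega))(s-s_-(\omega))}
$$

is holomorphic on $V\times\mathbb C$. It has no zeros with $s=0$, and none with $\omega$ real.

In the notation of (F4), $-\log r=-\infty$ on $V\cap\mathbb R^n$. This set is not pluripolar, so $-\log r\equiv-\infty$. Hence $Q$ has no zeros at all.

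It follows that $Z$ meets the cone $\{s\omega:s\in\mathbb C,\ \omega\in V\}$ in a bounded set. Writing $z=(z',z_n)$, we get

$$
|z_n|\le C(1+|z'|)\qquad\text{on }Z. \tag{8}
$$

By (8) and the argument principle, the number of zeros of $f(z',\cdot)$ is finite and independent of $z'$. At $z'=0$ it is two. The sum $b(z')$ and the product $c(z')$ of the two zeros are entire. By (8) and Liouville's theorem, they are polynomials of degrees at most one and two. They have real coefficients, since both zeros are real for real $z'$ near $0$. Therefore

$$
\partial\Omega=Z\cap\mathbb R^n=\{x:x_n^2-b(x')x_n+c(x')=0\}.
$$

A bounded convex domain whose boundary is a real quadric is an ellipsoid. This completes the proof of Theorem 3.3. ∎

## Appendix D. Proofs for algebraic boundaries and for priors

**Proof of Theorem 3.5.** On ellipsoids, density follows from Theorem 3.1.

Conversely, assume density. A Herglotz wave that vanishes on $\partial\Omega$ restricts to a Dirichlet eigenfunction or to zero. The eigenspaces are finite-dimensional and mutually orthogonal, so every $\varphi_j$ is the restriction of a Herglotz wave. We show that (1) holds.

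Write $\varphi=\varphi_j$ and $k=k_j$. The entire function $\varphi$ vanishes on an open part of the irreducible hypersurface $\{P=0\}\subset\mathbb C^n$, hence on all of it. So $v=\varphi/P$ is entire. By the division theorem [13, Theorem 7.3.2], $v$ is the Fourier transform of a distribution supported in $\{|\xi|\le k\}$.

A Herglotz wave satisfies $\int_{|x|\le R}|\varphi|^2\le C_\varphi R$ [13, Theorem 7.1.26]. Consider

$$
\Phi(\lambda)=\int_{\mathbb R^n}\varphi(\lambda x)v(x)\,dx,\qquad1\le\lambda\le2 .
$$

We have $|v|\le C|x|^{-2}|\varphi|$ for large $x$. By the Cauchy–Schwarz inequality on dyadic shells, the absolute contribution of $\{|x|>R\}$ is $O(1/R)$, uniformly in $\lambda$. So the integral converges absolutely and $\Phi$ is continuous.

Let $\lambda>1$. Choose a Schwartz function $\chi$ with $\chi(0)=1$ and compactly supported Fourier transform. For small $\varepsilon$, the Schwartz function $v(x)\chi(\varepsilon x)$ has spectrum in $\{|\xi|<\lambda k\}$. The spectrum of $\varphi(\lambda\,\cdot)$ lies on $\{|\xi|=\lambda k\}$, so the pairing of the two is zero. Letting $\varepsilon\to0$ gives $\Phi(\lambda)=0$.

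By continuity, $\Phi(1)=0$. Since $|P|\asymp\operatorname{dist}(\cdot,\partial\Omega)$ on $\Omega$, Hardy's inequality now gives

$$
\int_{\mathbb R^n\setminus\Omega}\frac{\varphi^2}{P}
=\int_\Omega\frac{\varphi^2}{|P|}
\le\|\varphi\|_{L^2(\Omega)}\,\|\varphi/P\|_{L^2(\Omega)}\le Ck,
$$

with $C$ independent of $j$. Hence $\int_{|x|\le R}\varphi_j^2\le C_Rk_j$ for every $R$. Interior elliptic estimates turn this into polynomial bounds for the local suprema. So (1) holds, and Theorem 3.3 applies. ∎

**Proof of Corollary 3.7.** We work with real solutions. The series (2) converges almost surely in $\mathcal S_\square(\Omega)$. Its Cameron–Martin space $\mathcal K$ consists of the same series with coefficients $(\alpha_j),(\beta_j)\in\ell^2$. This space is dense by the expansion in Appendix B, so the prior has full support. The assertion for ellipsoids follows from Theorem 3.1.

For the second assertion, let $\mathcal R\subset\mathcal S_\square(\Omega)$ be the subspace of restrictions of free waves. It is the image, under a continuous injection, of the separable Fréchet space of free waves vanishing on $\partial\Omega\times\mathbb R$. By the Lusin–Souslin theorem it is Borel.

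A Borel linear subspace has Gaussian measure zero or one, and in the latter case it contains the Cameron–Martin space [19, §§2.4–2.5]. If $\mathcal R$ had positive probability, the extension map $E:\mathcal K\to\mathcal F_\square$ would therefore be defined everywhere. It would be continuous by the closed graph theorem.

As in Appendix B, each $\varphi_j$ would then extend to $\mathbb R^n$, with

$$
\sigma_j\sup_{|x|\le R}|\varphi_j|\le C_R .
$$

Since $\log\sigma_j=o(k_j)$, this gives (1). By Theorem 3.3, $\Omega$ would be an ellipsoid. ∎
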